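# Speckles in the Quotient Regularization Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio of the $L_1$ and $L_2$ norms of the image gradient is a scale-invariant alternative to total variation (TV). Wang, Aujol, Gilboa and Lou saw speckles in its reconstructions with both algorithms that they tested. We ask whether the model itself calls for speckles, and what they look like. At high resolution, over explicit ranges of the fidelity weight, we prove that every global minimizer is asymptotically a TV solution plus one speckle of diverging amplitude. In denoising, the speckle is a checkerboard whose envelope converges to the Bessel-function optimizer of Nash's inequality. In radial MRI, it is a single pixel. We determine its size with sharp constants in both cases.

## 1 Introduction

This paper concerns the global minimizers of the quotient regularization model

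$$G(u)=R(u)+\frac\lambda2\|Au-f\|^2,\qquad R(u)=\frac{J(u)}{H(u)}=\frac{\|\nabla u\|_1}{\|\nabla u\|_2}.\tag{1}$$

Here $u$ is a real image on the periodic grid $\mathbb Z_N^2$, $N$ is even, and $\|\cdot\|$ is the Euclidean norm. With sums taken over the edges $xy$ between neighboring pixels,

$$J(u)=\sum_{xy}|u_x-u_y|,\qquad H(u)^2=\sum_{xy}(u_x-u_y)^2.$$

Following [13], we set $R=0$ on constant images and impose no box constraint. Two operators are treated.

**Example 1** *(denoising).* Take $A=I$. The reference method is the TV model [11], which minimizes

$$P(v)=\mu J(v)+\tfrac12\|v-f\|^2.\tag{2}$$

**Example 2** *(radial MRI).* Let $\mathcal K$ consist of the points of $\mathbb Z^2$ within distance $1$ of a fixed finite union of lines through the origin. The operator samples the unitary Fourier transform,

$$Au(k)=\frac1N\sum_xu_xe^{-2\pi ik\cdot x/N},\qquad k\in\mathcal K,\quad |k|_\infty<N/2.$$

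The number $m$ of samples is of order $N$. For a true image $g\in BV(\mathbb T^2)$, the data are

$$f(k)=N\hat g(k)+\nu(k),\qquad\|\nu\|\le\sigma\sqrt m,$$

with $\sigma$ fixed. We assume that $\hat g(k_0)\ne0$ for some $k_0\in\mathcal K\setminus\{0\}$.

Wang, Aujol, Gilboa and Lou [13] minimize (1) by a gradient flow. Their analysis uses the fact that $R$ exerts no radial force. At a minimizer, this gives

$$\langle Au,f-Au\rangle=0.\tag{3}$$

The minimizer of (2) satisfies $\langle v,f-v\rangle=\mu J(v)$ instead, which expresses its loss of contrast. The same paper reports speckles in the reconstructed FORBILD phantom, whichever algorithm is used. We ask whether speckles belong to the model. For global minimizers they do, and they account for (3). In denoising, the background is asymptotically a TV solution, and the energy $\mu J$ missing from it reappears in one speckle.

The quotient was applied to image gradients in [10] and developed in [14, 15], where a box constraint is recommended to stabilize the algorithms. Those papers prove convergence to stationary points on a fixed grid. For sparse vectors, existence of minimizers is studied in [16], and bounds and hardness results appear in [12]. Degenerate continuum behavior of other nonconvex TV models is analyzed in [5]. We know of no earlier description of the global minimizers of (1).

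Several of our ideas have precedents. Weakening a nonconvex penalty until the total objective is convex goes back to [2]; see also [6]. Adding an extreme eigenvector when convexity runs out resembles the hard case of the trust-region problem [8]. Our envelope solves the compressed-mode problem of [9], whose solution we take from Carlen and Loss [4]. The compactness argument follows Lions [7].

We obtain three results.

1. For all data and all $\lambda$, the negative curvature used by a global minimizer in denoising exceeds the convexity threshold by at most $O(R^{-1/2})$ (Theorem 1).
2. In a range of $\lambda$ whose endpoints are sharp in order for binary images, the denoised image is a TV solution plus a checkerboard. The checkerboard has a universal envelope and radius about $0.80\,R^{1/3}$ pixels (Theorem 2).
3. In radial MRI with $N^{-2}\ll\lambda\ll N^{-1}$, the minimizers converge to TV solutions after one pixel is removed (Theorem 3). No choice of $\lambda$ gives bounded nonconstant minimizers (Theorem 4).

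Section 2 sets up the decomposition into background and speckle, and Section 3 proves the theorems. Section 4 works out special cases, and Section 5 states what remains open.

## 2 Proposed decomposition

We identify $u$ with the function on the unit torus $\mathbb T^2$ that equals $u_x$ on the square of side $1/N$ centered at $x/N$. Write $TV(g)=|D_1g|(\mathbb T^2)+|D_2g|(\mathbb T^2)$. Then $TV(u)=J(u)/N$ and $\|u\|_{L^2}=\|u\|/N$.

We use compactness in $BV$, lower semicontinuity of $TV$, and the Sobolev inequality $\|u-\bar u\|\le CJ(u)$, where $\bar u$ is the mean [1]. The pixel averages $g_N$ of $g\in BV$ satisfy

$$TV(g_N)\le TV(g),\qquad\|g_N-g\|_{L^1}\le TV(g)/N.$$

We also use the elementary bounds

$$H(u)^2\le8\|u\|^2,\qquad H(u)^2\le\|\nabla u\|_\infty J(u),\qquad R(u)\le\sqrt2N.$$

Limits are taken as $N\to\infty$, and the index $N$ is usually omitted. The constants $C,c>0$ do not depend on $N$ or $\lambda$. The notation $a\sim b$ means $a/b\to1$.

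For nonconstant $u$, define the effective TV weight and the effective negative curvature by

$$\mu=\frac1{\lambda H(u)},\qquad\kappa=\frac{J(u)}{\lambda H(u)^3}.$$

The directional derivative of (1) is then

$$G'(u;d)=\lambda\big[\mu J'(u;d)-\kappa\langle\nabla u,\nabla d\rangle+\langle Au-f,Ad\rangle\big].\tag{4}$$

Let $e_x$ be the indicator of the pixel $x$. If $x$ is a maximum point of $v$ and $M>0$, then $H(v+Me_x)\ge2M$. Hence

$$R(v+Me_x)\le2+\frac{J(v)}{2M}.\tag{5}$$

### 2.1 Checkerboards for image denoising

Let $\chi_x=(-1)^{x_1+x_2}$, and define

$$Q(u,u')=\frac18\sum_{xy}(u_x+u_y)(u'_x+u'_y)=\langle u,u'\rangle-\frac18\langle\nabla u,\nabla u'\rangle.$$

We write $Q(u)=Q(u,u)=H(\chi u)^2/8$.

**Lemma 1.** *Let $z$ be $u$ clipped to $[-\tau,\tau]$, where $\tau>0$, and let $w=u-z$.*

1. *$J(z+tw)=J(z)+tJ(w)$ for $t\ge0$, and $H(z)^2\le2\tau J(z)$.*
2. *If $\tau\ge\|f\|_\infty$, then $\langle z-f,w\rangle\ge0$.*
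3. *$Q(z,w)\ge0$, and $\|w\|_1\le J(w)/4+Q(z,w)/\tau$.*

*Proof.* Both $z_x$ and $w_x$ are odd nondecreasing functions of $u_x$. Thus $z_x-z_y$ and $w_x-w_y$ never have opposite signs, and neither do $z_x+z_y$ and $w_x+w_y$. This gives the first item and $Q(z,w)\ge0$. The second item holds because $z_x=\tau\operatorname{sign}w_x$ whenever $w_x\ne0$.

If $w_xw_y>0$, then $(z_x+z_y)(w_x+w_y)=2\tau(|w_x|+|w_y|)$. Otherwise, $|w_x|+|w_y|=|w_x-w_y|$. Summing over edges gives $4\|w\|_1\le J(w)+4Q(z,w)/\tau$. ∎

By the first item, $J'(u;\pm w)=\pm J(w)$. A nonconstant minimizer with $A=I$ therefore satisfies

$$\mu J(w)-\kappa\langle\nabla u,\nabla w\rangle+\langle u-f,w\rangle=0.\tag{6}$$

Next we define the envelope. Let $\mathsf J_0,\mathsf J_1$ be the Bessel functions, and let $j\approx3.8317$ be the first positive zero of $\mathsf J_1$. Put

$$\Phi(y)=1-\frac{\mathsf J_0(j|y|)}{\mathsf J_0(j)}\quad\text{for }|y|\le1,\qquad\Phi(y)=0\quad\text{for }|y|>1.$$

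This function is nonnegative and $C^1$, with $\int\Phi=\pi$, $\int\Phi^2=2\pi$ and $\int|\nabla\Phi|^2=\pi j^2$. The sharp Nash inequality of Carlen and Loss [4] states that, for $\psi\in L^1\cap H^1(\mathbb R^2)$,

$$\|\psi\|_{L^2}^4\le\frac4{\pi j^2}\|\psi\|_{L^1}^2\|\nabla\psi\|_{L^2}^2.$$

Equality holds exactly for scalar multiples of translates and dilates of $\Phi$. The arithmetic-geometric mean inequality then gives

$$\mathcal E(\psi):=\|\psi\|_{L^1}+\frac{\|\nabla\psi\|_{L^2}^2}{2j^2}\ge\frac{3\pi}2\Big(\frac{\|\psi\|_{L^2}^2}{2\pi}\Big)^{2/3}.\tag{7}$$

When $\|\psi\|_{L^2}^2=2\pi$, equality forces $\|\psi\|_{L^1}=\pi$, so it holds only for translates of $\pm\Phi$.

The model speckle of radius $r\le N/4$ is $b_r(x)=\chi_x\Phi(x/r)$. As $r\to\infty$, Riemann sums give

$$\|b_r\|_1\sim\pi r^2,\quad\|b_r\|^2\sim2\pi r^2,\quad8Q(b_r)\to\pi j^2,\quad H(b_r)^2\sim16\pi r^2.\tag{8}$$

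Also, $J(b_r)\le4\|b_r\|_1$.

**Lemma 2.** *Suppose that $r\to\infty$ and $N/r\to\infty$. Let the images $\phi$ satisfy*

$$r^{-2}\|\phi\|^2\to2\pi,\qquad\limsup\Big(r^{-2}\|\phi\|_1+\frac{H(\phi)^2}{2j^2}\Big)\le\frac{3\pi}2.$$

*Then $\|\phi\mp\Phi((\cdot-x)/r)\|=o(r)$ for suitable signs and pixels $x$.*

*Proof.* Split each grid square along a diagonal, interpolate $\phi$ affinely, and rescale lengths by $1/r$. This gives a function $\psi$ on a torus of side $N/r$, with

$$\|\psi\|_{L^1}\le r^{-2}\|\phi\|_1,\qquad\|\nabla\psi\|_{L^2}=H(\phi).$$

Its $L^2$ distance from the piecewise constant interpolant is $O(1/r)$.

Choose a horizontal and a vertical strip of width $1$ on which $\int\psi^2=O(r/N)$. Multiply $\psi$ by a uniformly Lipschitz cutoff that vanishes on their center lines and equals $1$ off the strips. This changes $\psi$ by $o(1)$ in $L^2$ and raises $\mathcal E$ by at most $o(1)$. We may now regard $\psi$ as a function on $\mathbb R^2$.

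Hölder's inequality and Ladyzhenskaya's inequality on the unit squares $S$ give

$$\|\psi\|_{L^2}\le\|\psi\|_{L^1}^{1/3}\|\psi\|_{L^4}^{2/3},\qquad\|\psi\|_{L^4}^4\le C\|\psi\|_{H^1}^2\sup_S\int_S\psi^2.$$

Thus some unit square carries $L^2$ mass at least $c$. After translation, a subsequence converges weakly in $H^1$ and almost everywhere to some $\psi_\infty\ne0$.

By the Brezis–Lieb lemma [3] and weak convergence, both $\mathcal E$ and $\|\cdot\|_{L^2}^2$ split between $\psi_\infty$ and $\psi-\psi_\infty$, up to $o(1)$. With $\theta=\|\psi_\infty\|_{L^2}^2/(2\pi)$, inequality (7) yields

$$1\ge\theta^{2/3}+(1-\theta)^{2/3}.$$

Hence $\theta=1$, the convergence is strong in $L^2$, and $\psi_\infty$ is a translate of $\pm\Phi$. Rounding the center to a pixel changes the rescaled profile by $O(1/r)$. The argument applies to every subsequence, which proves the claim. ∎

### 2.2 Single pixels for MRI reconstruction

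Let $J^x$ denote $J$ with the four edges at $x$ omitted.

**Lemma 3.** *Let $N\ge4$ and let $u$ be nonconstant. Then $\epsilon:=R(u)-2\ge0$. If $\epsilon\le1/5$, we can write $u=v+Me_x$ with $M\ne0$ and*

$$J(v)\le20\epsilon|M|,\qquad J^x(v)\le2\epsilon|M|(1+110\epsilon).$$

*Proof.* We first show that a set has at least six boundary edges if both it and its complement contain two or more pixels. Each row or column on which its indicator is nonconstant contributes at least two edges. If there are at most two such lines, all the other lines carry one common value. The other value can then occur at only one pixel.

Let $M$ be the gap between the two largest pixel values, counted with multiplicity. Let $M'$ be the gap between the two smallest. Replacing $u$ by $-u$, we may assume $M\ge M'$. Write

$$u=Me_x+v,\qquad v=z-M'e_y,$$

where $z$ is $u$ clipped between its second smallest and second largest values. The coarea formula gives $J(u)=4M+J(v)$ and $J(v)=4M'+J(z)$.

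Every nontrivial level set of $z$ has at least six boundary edges. Therefore

$$H(z)\le\int\sqrt{J(1_{\{z>t\}})}\,dt\le J(z)/\sqrt6.$$

Moreover,

$$H(Me_x-M'e_y)^2\le4M^2+2MM'+4M'^2\le(2M+4M'/\sqrt6)^2.$$

It follows that

$$R(u)\ge\frac{4M+J(v)}{2M+J(v)/\sqrt6}\ge2.$$

For $\epsilon\le1/5$, rearranging gives $J(v)\le20\epsilon M$. In particular, $M>0$.

Since $x$ is a maximum point of $v$, we have $H(u)^2=4M^2+2M\delta+H(v)^2$, where $\delta=J(v)-J^x(v)$. Thus $H(u)\le2M+\delta/2+J(v)^2/(4M)$, and

$$\epsilon(2M+J(v))\ge\epsilon H(u)=J(u)-2H(u)\ge J^x(v)-\frac{J(v)^2}{2M}.$$

Substituting the bound on $J(v)$ completes the proof. ∎

**Lemma 4.** *In Example 2, every image $v$ and every $h\in BV(\mathbb T^2)$ satisfy, for sampled $k\ne0$,*

$$|Av(k)|\le\frac{J(v)}{4|k|_\infty},\qquad|\hat h(k)|\le\frac{TV(h)}{2\pi|k|_\infty}.$$

*For all sampled $k$, we also have*

$$|Av(k)-N\hat v(k)|\le C\,TV(v),\qquad|Ah_N(k)-N\hat h(k)|\le C\,TV(h).$$

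*Proof.* Summation and integration by parts give the first two bounds, using $|e^{2\pi ik_i/N}-1|\ge4|k_i|/N$. The third follows from the first and the identity

$$N\hat v(k)=Av(k)\prod_{i=1}^2\frac{\sin(\pi k_i/N)}{\pi k_i/N},$$

since the product is $1+O(|k|^2/N^2)$. The fourth follows from the third and $\|h_N-h\|_{L^1}\le TV(h)/N$. ∎

## 3 Mathematical analysis

Section 3.1 treats denoising and Section 3.2 treats MRI.

### 3.1 Shape of the speckle in denoising

Let $A=I$. Global minimizers exist because $G$ is coercive and lower semicontinuous. The first theorem places no restriction on $f$ or $\lambda$.

**Theorem 1.** *Let $u$ be a nonconstant global minimizer.*

1. *If $\kappa<1/8$, then $u$ is the unique minimizer of the strictly convex function*
$$v\mapsto\mu J(v)-\tfrac\kappa2H(v)^2+\tfrac12\|v-f\|^2,$$
*and $\|u\|_\infty\le\|f\|_\infty/(1-8\kappa)$.*
2. *There are absolute constants $R_0,C$ such that $R(u)\ge R_0$ implies $\kappa\le1/8+CR(u)^{-1/2}$.*

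*Proof.* Strict convexity follows from $H^2\le8\|\cdot\|^2$, and (4) gives the optimality condition of that convex function. For the bound, clip at a level $\tau$. Lemma 1 gives $Q(u,w)\ge0$, that is, $\langle\nabla u,\nabla w\rangle\le8\langle u,w\rangle$. By (6),

$$(1-8\kappa)\tau\|w\|_1\le(1-8\kappa)\langle u,w\rangle\le\|f\|_\infty\|w\|_1.$$

Hence $w=0$ whenever $\tau>\|f\|_\infty/(1-8\kappa)$.

For the second item, put $R=R(u)$, $\rho=H(u)$, $\ell=R^{1/4}$ and $t=\ell^{-2}$. Since $R\le\sqrt2N$, three translates of $b_\ell$ with disjoint, nonadjacent supports fit in the grid when $R_0$ is large. Their span contains a nonzero $d$ orthogonal to both $\nabla^T\nabla u$ and $u-f$. Scale it so that $H(d)^2=t\rho^2$. By (8),

$$J(d)\le C\rho,\qquad\|d\|^2\le(1+Ct)\,t\rho^2/8.$$

Using $\lambda\rho^2=R/\kappa$ and $Rt^2=1$, we obtain

$$0\le G(u+d)-G(u)\le\frac{R+C}{\sqrt{1+t}}-R+\frac{Rt(1+Ct)}{16\kappa}\le Rt\Big(-\frac12+C't+\frac{1+Ct}{16\kappa}\Big).$$

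As $t=R^{-1/2}$, this is the claim. ∎

Theorem 1 leaves a narrow band near $\kappa=1/8$ in which the bound on $\|u\|_\infty$ is lost. The main theorem shows that minimizers stay in this band over a wide range of $\lambda$, and it identifies them.

**Theorem 2.** *Suppose that $f$ converges weakly in $L^2(\mathbb T^2)$ to a nonconstant function $g$. With $B=\|f\|_\infty$, assume that*

$$\lambda N^2\to\infty,\qquad\lambda^2B^3J(f)\to0.\tag{9}$$

*Then every sequence of global minimizers $u$ satisfies*

$$R(u)\to\infty,\qquad\mu/B\to\infty,\qquad\kappa\to1/8.$$

*Let $v$ minimize the TV model (2) with this weight $\mu$, and set*

$$r=\Big(\frac{j^2\lambda H(u)^2}{128\sqrt\pi}\Big)^{1/3},\qquad a=\frac{32\mu r^2}{j^2}.$$

*There are signs and pixels $x$ such that the speckle $s=\pm a\,b_r(\cdot-x)$ satisfies*

$$\|u-v-s\|=o(\|s\|),\qquad\|s\|^2\sim\mu J(u),\qquad r\sim\Big(\frac{j^2R(u)}{16\sqrt\pi}\Big)^{1/3}.$$

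*Proof.* Write $\rho=H(u)$ and $u=z+w$, where $z$ is $u$ clipped at level $2B$. Lemma 1 gives

$$\|u-f\|^2\ge\|z-f\|^2+\|w\|^2.\tag{10}$$

By (3), $\|u\|\le\|f\|=O(N)$. Since $g$ is nonconstant, $B\ge c$ and $J(f)\ge cN$ for large $N$. Then (9) implies $B=o(N)$ and $\lambda B^2\to0$.

*Step 1: the quotient diverges.* Suppose that $R(u)$ is bounded along a subsequence. Then $J(u)=R(u)\rho=O(N)$. Let $z'$ be any sequence of images with $J(z')=O(N)$. Compare $u$ with $z'+\varepsilon Ne_x$, using (5). Since $\lambda N^2\to\infty$ and $\varepsilon>0$ is arbitrary,

$$\|u-f\|\le\|z'-f\|+o(N).\tag{11}$$

Taking $z'=z$ and using (10) gives $\|w\|=o(N)$. Hence

$$\rho\le(4BJ(z))^{1/2}+\sqrt8\|w\|=o(N).$$

It follows that $J(u)=o(N)$, so $u-\bar u\to0$ in $L^2(\mathbb T^2)$.

Choose a smooth $\varphi$ of mean zero with $\int\varphi^2<2\int g\varphi$, and take $z'=u+\varphi_N$. Then

$$N^{-2}\big(\|z'-f\|^2-\|u-f\|^2\big)\to\int\varphi^2-2\int g\varphi<0,$$

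which contradicts (11). Thus $R(u)\to\infty$, and $u$ is eventually nonconstant.

*Step 2: scales.* Apply (5) to $f$ with $M=(J(f)/\lambda)^{1/3}$. This gives

$$G(u)\le2+(\lambda J(f)^2)^{1/3}.\tag{12}$$

Since $\rho\le H(f)+\sqrt8\|u-f\|$, conditions (9) imply

$$\frac B\mu=\lambda B\rho\le\big(2\lambda^2B^3J(f)\big)^{1/2}+4\big(\lambda B^2G(u)\big)^{1/2}\to0.$$

Theorem 1 shows that $\kappa$ is bounded. Therefore $\lambda\rho^2=R(u)/\kappa\to\infty$, and $r\to\infty$. Also, $\lambda\rho^2=\rho/\mu=O(N)$, so $r=O(N^{1/3})$. Finally,

$$H(z)^2\le4BJ(u)=4\kappa\rho^2B/\mu=o(\rho^2),\qquad H(w)\sim\rho.\tag{13}$$

The definitions of $r$ and $a$ give

$$\rho^2=16\pi a^2r^2,\qquad\Theta:=4\mu ar^2=\frac{a^2j^2}8=o(\rho^2).$$

*Step 3: the envelope.* Define

$$E(h)=\mu J(h)+\tfrac12Q(h)-\langle f,h\rangle.$$

On the set $\{H=\rho\}$, the functions $G$ and $\lambda E$ differ by a constant. Thus $u$ minimizes $E$ on that set. By Lemma 1,

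$$\langle f,w\rangle\le B\|w\|_1\le\tfrac B4J(w)+\tfrac12Q(z,w).\tag{14}$$

Consequently,

$$E(u)-E(z)\ge(\mu-B/4)J(w)+\tfrac12Q(w)+\tfrac12Q(z,w).$$

For a competitor, choose $a'>0$ with $H(z+a'b_r)=\rho$. By (8) and (13), this is possible and $a'\sim a$. Since $|Q(z,b_r)|\le2B\|b_r\|_1$,

$$E(z+a'b_r)-E(z)\le(4\mu+3B)a'\|b_r\|_1+\tfrac12a'^2Q(b_r)=\Big(\frac{3\pi}2+o(1)\Big)\Theta.$$

Comparing the two estimates yields

$$\mu J(w)+\tfrac12Q(w)+\tfrac12Q(z,w)\le\Big(\frac{3\pi}2+o(1)\Big)\Theta.\tag{15}$$

All three terms on the left are nonnegative. In particular, $Q(w)=O(a^2)$, and

$$\|w\|^2=\tfrac18H(w)^2+Q(w)\sim\rho^2/8=2\pi a^2r^2.\tag{16}$$

Remove the alternating sign and average locally:

$$\phi_x=\frac1{8a}\sum_{y\sim x}(\chi_xw_x+\chi_yw_y)=\frac{\chi_x}{8a}\sum_{y\sim x}(w_x-w_y),$$

where $y\sim x$ runs over the four neighbors. The second expression gives $\|\phi\|_1\le J(w)/(4a)$. The first writes $\phi$ as an average of translates of $\chi w/a$, so

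$$H(\phi)^2\le8Q(w)/a^2,\qquad\|\phi-\chi w/a\|\le H(\chi w)/a=O(1).$$

Therefore

$$\Theta\Big(r^{-2}\|\phi\|_1+\frac{H(\phi)^2}{2j^2}\Big)\le\mu J(w)+\tfrac12Q(w).$$

By (15) and (16), Lemma 2 applies. It provides a speckle $s$ with $\|w-s\|=o(ar)=o(\rho)$.

*Step 4: the curvature.* By (14) and (15), both $\mu J(w)$ and $\langle z-f,w\rangle\le3B\|w\|_1$ are $O(\Theta)=o(\rho^2)$. By (13), $\langle\nabla u,\nabla w\rangle\sim\rho^2$. Equation (6) now reads

$$\kappa\rho^2=\|w\|^2+o(\rho^2).$$

Hence $\kappa\to1/8$, and $\mu J(u)=\kappa\rho^2\sim\|s\|^2$. The formula for $r$ follows from $\lambda\rho^2\sim8R(u)$.

*Step 5: the background.* Clipping shows that $\|v\|_\infty\le B$. Let $d=\pm\rho\,b_r/H(b_r)$, with the sign chosen so that $\langle\nabla v,\nabla d\rangle\ge0$. Then $H(v+d)\ge\rho$, and (8) gives

$$\lambda^{-1}G(v+d)\le P(v)+(4\mu+2B)\|d\|_1+\tfrac12\|d\|^2=P(v)+\frac{\rho^2}{16}+o(\rho^2).$$

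On the other hand, (10) and (16) give

$$\lambda^{-1}G(u)\ge P(z)+\frac{\rho^2}{16}-o(\rho^2).$$

Minimality of $u$ and strong convexity of $P$ imply

$$\tfrac12\|z-v\|^2\le P(z)-P(v)=o(\rho^2).\tag{17}$$

Since $u-v-s=(z-v)+(w-s)$ and $\|s\|^2\sim\rho^2/8$, the proof is complete. ∎

**Remark.** The envelope $\Phi$ does not depend on the data. The amplitude satisfies $a/B\to\infty$, so the speckle lies far outside the range of the input. Its uniqueness is meant in the Euclidean sense: any other outliers carry a vanishing fraction of its energy.

### 3.2 Shape of the speckle in MRI

We turn to Example 2. The continuum TV reconstruction problem is

$$T=\min\big\{TV(h):\ \hat h(k)=\hat g(k)\text{ for all }k\in\mathcal K\big\}.\tag{18}$$

The minimum is attained by compactness, and $T>0$ because $\hat g(k_0)\ne0$.

**Theorem 3.** *Suppose that $\lambda N^2\to\infty$ and $\lambda N\to0$. Global minimizers exist for large $N$, and*

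$$\min G=2+\big(\tfrac34+o(1)\big)(2\lambda mT^2)^{1/3}.$$

*Every sequence of global minimizers has the form $u=v+Me_x$, where*

$$|M|\sim N\Big(\frac T{2\lambda m}\Big)^{1/3}.$$

*The backgrounds $v$ are bounded in $BV$, and each of their $L^1$ cluster points solves (18).*

*Proof.* Put $\eta=(2\lambda m)^{1/3}$, so that $\eta\to0$.

*Step 1: upper bound.* Let $h$ solve (18). Lemma 4 gives $\|Ah_N-f\|\le C\sqrt m$. Add $M=\alpha N/\eta$ at a maximum pixel of $h_N$, where $\alpha=T^{1/3}$. Every entry of $Ae_x$ has modulus $1/N$. Thus (5) yields

$$\inf G\le2+\eta\Big(\frac T{2\alpha}+\frac{(\alpha+C\eta)^2}4\Big)=2+\eta\big(\tfrac34T^{2/3}+o(1)\big).\tag{19}$$

*Step 2: compactness.* Consider any sequence with $G(u)\le2+C\eta$. A constant image has $Au(k_0)=0$ and hence $G\ge c\lambda N^2$. So $u$ is eventually nonconstant.

Lemma 3 gives $u=v+Me_x$. With $\alpha=\eta|M|/N$, we have

$$TV(v)\le C\alpha,\qquad D:=\frac{\eta\|Au-f\|}{\sqrt m}\le C,\qquad\frac{G(u)-2}\eta=\frac{R(u)-2}\eta+\frac{D^2}4.\tag{20}$$

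Fix a small $\theta>0$. For large $N$, at least $(1-C\theta)m$ sampled frequencies have $|k|_\infty>\theta N$. At those frequencies, Lemma 4 gives

$$|Av(k)|\le C\alpha/\theta,\qquad N|\hat g(k)|\le C/\theta,$$

whereas $|MAe_x(k)|=\alpha/\eta$. Restricting the residual to them, we find

$$D\ge\alpha\sqrt{1-C\theta}-C\eta(1+\alpha)/\theta.\tag{21}$$

Therefore $\alpha$ and $TV(v)$ are bounded.

For each fixed $k\in\mathcal K$, Lemma 4 and (20) give

$$|\hat v(k)-\hat g(k)|\le\frac{C\sqrt m}{\eta N}\to0,$$

since $(\sqrt m/(\eta N))^3=(\sqrt m/N)/(2\lambda N^2)$. The case $k=0$ bounds the mean of $v$, so $v$ is bounded in $BV$.

These bounds hold for every such sequence. The sublevel set $\{G\le2+C\eta\}$ is thus bounded for each large $N$, and it is nonempty by (19) when $C$ is large enough. Lower semicontinuity gives a global minimizer.

*Step 3: lower bound.* Let $u$ be minimizers. Pass to a subsequence with $v\to v_\infty$ in $L^1$ and $\alpha\to\alpha_\infty$. The limit is feasible for (18), so $0<T\le TV(v_\infty)\le C\alpha_\infty$.

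Clipping $v$ at a fixed level $\tau$ produces an image with $J\le J^x(v)+8\tau$. Letting $N\to\infty$ and then $\tau\to\infty$ gives

$$TV(v_\infty)\le\liminf J^x(v)/N.$$

Insert the second bound of Lemma 3 into (20), and let $\theta\to0$ in (21). We obtain

$$\liminf\frac{G(u)-2}\eta\ge\frac{TV(v_\infty)}{2\alpha_\infty}+\frac{\alpha_\infty^2}4\ge\frac34TV(v_\infty)^{2/3}\ge\frac34T^{2/3}.$$

By (19), equality holds throughout. This forces $TV(v_\infty)=T$ and $\alpha_\infty^3=T$. ∎

**Remark.** The backgrounds are bounded in $L^2$, so $\|u\|_{L^2}\sim|M|/N\to\infty$. If $g$ does not solve (18), deleting the exceptional pixel still does not recover $g$. Under the hypotheses of Theorem 3, the global minimizers thus inherit the failures of TV.

For other values of $\lambda$ we do not identify the shape, but we can still show blow-up. The comparison with a null vector below is the one used in the existence theory of [16].

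**Theorem 4.** *There is $c>0$ such that, for all large $N$ and all $\lambda>0$, every nonconstant global minimizer in Example 2 satisfies $\|\nabla u\|_\infty\ge cN$.*

*Proof.* Choose a real, even, nonzero $\zeta\in C_c^\infty((-\frac12,\frac12)^2)$ whose support avoids the sampling lines. Define

$$w_x=N^{-2}\sum_k\zeta(k/N)e^{2\pi ik\cdot x/N}.$$

For large $N$, we have $Aw=0$. Poisson summation gives $\|w\|_1\le C$, and Parseval's identity gives $H(w)\ge c$. Thus $R(w)\le C_1$.

Let $u_0$ be a least-squares solution. Comparing $u$ with $u_0+tw$ as $t\to\infty$ yields

$$R(u)+\frac\lambda2\|A(u-u_0)\|^2\le C_1.\tag{22}$$

Since $\|\nabla u\|_\infty\ge J(u)/R(u)^2$, it remains to prove $J(u)\ge cN$.

Lemma 4 gives $\|Au_0-f\|\le\|Ag_N-f\|\le C\sqrt m$. If $\lambda N^2\ge\Lambda_0$ for a sufficiently large constant $\Lambda_0$, then (22) implies $|Au(k_0)|\ge N|\hat g(k_0)|/2$. Lemma 4 then gives $J(u)\ge cN$.

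If $\lambda N^2\le\Lambda_0$, compare $u$ with its mean. Since $A\bar u$ is orthogonal to $A(u-\bar u)$,

$$2\le R(u)\le\lambda\|u-\bar u\|\,\|f\|\le C\lambda NJ(u).$$

Again $J(u)\ge cN$. ∎

## 4 Explicit results

For noise-free denoising data, every quantity in Theorem 2 can be expressed through the data.

**Corollary 1.** *Let $A=I$ and $f=g_N$, where $g\in BV\cap L^\infty$ is nonconstant. Put $T_g=TV(g)$ and $\Lambda=\lambda N^2T_g^2$. If $N^{-2}\ll\lambda\ll N^{-1/2}$, then*

$$\|u-f-s\|=o(\|s\|),\qquad\|u-f\|^2\sim\frac12\Big(\frac{NT_g}\lambda\Big)^{2/3},$$

$$r\sim\Big(\frac{j^2}{32\sqrt\pi}\Big)^{1/3}\Lambda^{1/9},\qquad\min G\sim\frac34\Lambda^{1/3}.$$

*Proof.* Conditions (9) hold because $J(f)\le NT_g$. By (10) and (12), $z\to g$ in $L^2$, so $\liminf J(z)/N\ge T_g$. By (15), $J(u)\sim J(z)$. Inequality (17) and $P(v)\le P(f)$ give

$$\mu J(z)+\tfrac12\|z-f\|^2\le\mu NT_g+o(\mu J(u)).$$

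Hence $J(u)\sim NT_g$ and $\|z-f\|=o(\rho)$. Since $\kappa\to1/8$, we have $\rho^3\sim8NT_g/\lambda$. Substitution gives the formulas. ∎

To leading order, the speckle is therefore the entire error. Neither end of the range of $\lambda$ can be improved in order.

**Proposition 1.** *Let $A=I$.*

1. *If $N\ge4$ and $\lambda\|f\|^2<4$, every global minimizer is constant.*
2. *If $f$ is nonconstant with values in $\{0,1\}$ and $\lambda^2J(f)>256$, then $f$ is the unique global minimizer.*

*Proof.* In the first case $G(0)<2$, and Lemma 3 applies. In the second, $|\nabla f|\le1$ and $H(f)^2=J(f)$. Thus

$$R(u)^2\ge2J(u)-H(u)^2\ge2\langle\nabla f,\nabla u\rangle-H(u)^2\ge J(f)-8\|u-f\|^2.$$

It follows that

$$G(u)\ge\sqrt{J(f)}+\Big(\frac\lambda2-\frac8{\sqrt{J(f)}}\Big)\|u-f\|^2,$$

while $G(f)=\sqrt{J(f)}$. ∎

Theorem 2 also covers noisy data. Let $f$ be the pixel averages of a bounded nonconstant image, plus independent Gaussian noise of fixed variance. Almost surely, $f$ converges weakly to that image, $B=O(\sqrt{\log N})$ and $J(f)=O(N^2)$. The theorem then applies for

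$$N^{-2}\ll\lambda\ll N^{-1}(\log N)^{-3/4}.$$

## 5 Conclusions

Speckles are a feature of the unconstrained $L_1/L_2$ gradient model. In the ranges studied here, a global minimizer enlarges the denominator with one localized defect and leaves the rest of the image to TV. The defect is a checkerboard with the Nash envelope in denoising and a single pixel in radial MRI.

These results concern global minimizers. The algorithms in [13–15] seek stationary points, and we do not claim that the speckles in their figures have the profiles found here. Our theorems suggest that the reported advantage over TV depends on local minimization, box constraints, or limited resolution. Three questions remain open: which local minimizers the gradient flow selects, the shape of the MRI speckle when $\lambda N$ does not tend to zero, and the location of the transition in denoising when $\lambda^2J(f)$ is of order one.
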